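# A Short Proof of the Hessian and Third-Order Derivative Bounds for Lipschitz Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the bounds of Wei, Krishnamurthy, and Khorrami on the Hessian and third-order derivative of Lipschitz neural networks. The weights enter through a single one-layer estimate, and the rest follows from two uses of the second-order chain rule. We recover the Hessian bound, the pointwise third-order inequality, and both of its inner bounds with no additional hypothesis. The same argument covers vector outputs and arbitrary directions. The resulting third-order constant is never larger than the original one and can be smaller by an arbitrary factor.**

***Index Terms*—Lipschitz neural networks, derivative bounds, neural network verification, Lyapunov functions**

## I. Introduction

Certifying a neural Lyapunov function requires checking inequalities at every point of a region. Branch-and-bound (BnB) methods do so by enclosing the network on small rectangles, and Taylor enclosures call for bounds on its higher derivatives. For Lipschitz neural networks (LNNs), which are built from 1-Lipschitz layers [2]–[4], such bounds were established by Wei, Krishnamurthy, and Khorrami [1].

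Second derivatives of networks have been studied in several works. In [5], Singla and Feizi derive a closed formula for the Hessian and bound its terms, and local versions are given in [6]. The works [7] and [8] instead propagate curvature bounds through a composition one map at a time. At higher order, Entesari and Fazlyab [9] bound the Lipschitz constant of the Hessian by a neuron-by-neuron recursion. Dick, Feischl, and Zehetgruber [10] treat all orders using Faà di Bruno's formula and the spectral norms of the weights. These results use different constants from those of [1] and do not state its pointwise third-order inequality.

The main theorem of [1] is that inequality together with two inner Hessian bounds [1, Theorem 2]. It builds on a Hessian bound [1, Theorem 1]. To our knowledge, the original proof is the only one available. It derives a matrix formula for the Hessian, expands the forward and backward Hessians separately, and differentiates the matrix formula. Along the way, it estimates expressions in the weights five times.

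In contrast, we estimate the weights once, before composing any layers. The three second-order bounds then become one statement about a block of consecutive layers, and the third-order inequality becomes the product rule. The tools are familiar. The weighted constants are those of [1], and the composition rule behind Theorem 1 appears in [7] and [8]. Pairing a second variation with the adjoint variable, as in Theorem 2, is standard in optimal control and automatic differentiation [11].

*Our contributions:* (1) We give a short, self-contained proof of [1, Theorems 1 and 2] at full strength. (2) We obtain these bounds for vector outputs and all directions, with sharper inner constants. (3) We deduce a smaller cubic remainder for the BnB scheme of [1].

## II. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The norm of a multilinear map $M$ is the supremum of $\|M[v_1,\dots,v_m]\|$ over unit vectors $v_1,\dots,v_m$. The $m$-th derivative of a map $\phi$ is $D^m\phi$, and its derivative in the direction $w$ is $\partial_w\phi$. For scalar $\phi$, the quantities $\|D^2\phi\|$ and $\|\partial_{e_j}D^2\phi\|$ are thus the spectral norms of $\frac{\partial^2\phi}{\partial x^2}$ and $\frac{\partial^3\phi}{\partial x^2\partial x_j}$. The symbol $\odot$ denotes the entrywise product. Inequalities between functions hold at every point, and empty sums are zero.

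## III. Preliminaries

Fix $L\ge2$ and $\gamma>0$. For $\ell=1,\dots,L-1$, let

$$g_\ell(y)=U_\ell\,\sigma_\ell(W_\ell y+b_\ell)$$

be a 1-Lipschitz layer, where $\sigma_\ell$ acts entrywise and is at least $\mathcal C^2$. This covers the spectrally normalized [2], orthogonal [3], and sandwich [4] layers considered in [1]. Given $W_L$ with $\|W_L\|\le1$, the LNN $F$ on $\mathbb R^{n_x}$ is defined by

$$h_0=\sqrt\gamma\,x,\qquad h_\ell=g_\ell(h_{\ell-1}),\qquad F=\sqrt\gamma\,W_Lh_{L-1}. \tag{1}$$

A *block* is a composition $G_{m,n}=g_n\circ\dots\circ g_{m+1}$, with $G_{m,m}$ the identity. The Jacobian of the output with respect to $h_\ell$, regarded as a function of $x$, is

$$P_\ell(x)=\sqrt\gamma\,W_L\,DG_{\ell,L-1}(h_\ell(x)). \tag{2}$$

Every block is 1-Lipschitz. Together with the chain rule, this gives

$$\|Dh_\ell\|\le\sqrt\gamma,\qquad \|P_\ell\|\le\sqrt\gamma,\qquad P_{\ell-1}=P_\ell\,Dg_\ell(h_{\ell-1}). \tag{3}$$

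Let $c_\ell$ be the vector of column norms of $U_\ell$, and let $r_\ell$ be the vector of row norms of $W_\ell$. The constants of [1] are

$$\beta_\ell=\|W_\ell^\top\operatorname{diag}(c_\ell)W_\ell\|=\|\operatorname{diag}(c_\ell)^{1/2}W_\ell\|^2,\qquad \tau_\ell=\|W_\ell^\top\operatorname{diag}(c_\ell\odot r_\ell)W_\ell\|.$$

We abbreviate

$$a_\ell=\beta_\ell\sup|\sigma_\ell''|,\qquad \bar a_\ell=\|c_\ell\|_\infty\|W_\ell\|^2\sup|\sigma_\ell''|,\qquad t_\ell=\tau_\ell\sup|\sigma_\ell'''|,$$

where $t_\ell$ is used only when $\sigma_\ell$ is $\mathcal C^3$. Infinite values are allowed, with $0\cdot\infty=0$. Submultiplicativity of the norm gives $a_\ell\le\bar a_\ell$.

## IV. Bounds on the Hessian and Third-Order Derivative

We begin with the only step that involves the hidden weights.

**Lemma 1.** *Each layer satisfies $\|D^2g_\ell\|\le a_\ell$. If $\sigma_\ell$ is $\mathcal C^3$, then also $\|D^3g_\ell\|\le t_\ell$.*

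*Proof:* Drop the index $\ell$ and put $z=Wy+b$. For $m\in\{2,3\}$ and unit vectors $v_1,\dots,v_m$,

$$D^mg(y)[v_1,\dots,v_m]=\sum_kU_{:,k}\,\sigma^{(m)}(z_k)\,(Wv_1)_k\cdots(Wv_m)_k .$$

Apply $|pq|\le\frac12(p^2+q^2)$ to $(Wv_1)_k(Wv_2)_k$, and use $|(Wv_3)_k|\le r_k$ if $m=3$. The norm of the sum is then at most

$$\sup|\sigma^{(m)}|\cdot\frac12\sum_{i=1}^2\sum_kc_k\,r_k^{m-2}\,(Wv_i)_k^2 .$$

Each inner sum is the quadratic form, at a unit vector, of the matrix defining $\beta$ (for $m=2$) or $\tau$ (for $m=3$). ∎

Second derivatives now add along any block.

**Theorem 1.** *Every block satisfies $\|D^2G_{m,n}\|\le\sum_{k=m+1}^na_k$. In particular, for every unit vector $w$ and $0\le\ell\le L-1$,*

$$\|D^2F\|\le\gamma^{3/2}\sum_{k=1}^{L-1}a_k,\qquad \|\partial_wDh_\ell\|\le\gamma\sum_{k=1}^{\ell}a_k,\qquad \|\partial_wP_\ell\|\le\gamma\sum_{k=\ell+1}^{L-1}a_k. \tag{4}$$

*Proof:* For any $\mathcal C^2$ map $h$, the chain rule reads

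$$\partial_u\partial_v(g_\ell\circ h)=Dg_\ell(h)\,\partial_u\partial_vh+D^2g_\ell(h)[\partial_uh,\partial_vh]. \tag{5}$$

If $h$ is 1-Lipschitz, then (5) and Lemma 1 give $\|D^2(g_\ell\circ h)\|\le\|D^2h\|+a_\ell$. Starting from the identity and adding one layer at a time proves the first claim. The bounds (4) are this claim for the three blocks in

$$F=\sqrt\gamma\,W_LG_{0,L-1}(\sqrt\gamma\,x),\qquad h_\ell=G_{0,\ell}(\sqrt\gamma\,x),\qquad \partial_wP_\ell=\sqrt\gamma\,W_L\,D^2G_{\ell,L-1}(h_\ell)[\partial_wh_\ell,\,\cdot\,].\quad∎$$

The third-order bound comes from the same identity (5).

**Theorem 2.** *Suppose that every $\sigma_\ell$ is $\mathcal C^3$. Then, at every point and for every unit vector $w$,*

$$\|\partial_wD^2F\|\le\sum_{\ell=1}^{L-1}\Big[\gamma a_\ell\big(\|\partial_wP_\ell\|+2\|\partial_wDh_{\ell-1}\|\big)+\gamma^2t_\ell\Big]. \tag{6}$$

*Consequently,*

$$\|D^3F\|\le\gamma^2\Big(3\sum_{1\le k<\ell\le L-1}a_ka_\ell+\sum_{\ell=1}^{L-1}t_\ell\Big). \tag{7}$$

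*Proof:* Fix unit vectors $u,v$ and put $E_\ell=P_\ell\,\partial_u\partial_vh_\ell$. By (1) and (2), $E_0=0$ and $E_{L-1}=\partial_u\partial_vF$. Take $h=h_{\ell-1}$ in (5) and multiply by $P_\ell$. The last identity in (3) gives

$$E_\ell-E_{\ell-1}=P_\ell\;D^2g_\ell(h_{\ell-1})\,[\partial_uh_{\ell-1},\partial_vh_{\ell-1}]. \tag{8}$$

The right side is a product of four factors. By (3) and Lemma 1, their norms are at most

$$\sqrt\gamma,\qquad a_\ell,\qquad\sqrt\gamma,\qquad\sqrt\gamma,$$

and the norms of their derivatives in the direction $w$ are at most

$$\|\partial_wP_\ell\|,\qquad\sqrt\gamma\,t_\ell,\qquad\|\partial_wDh_{\ell-1}\|,\qquad\|\partial_wDh_{\ell-1}\|.$$

By the product rule, $\|\partial_w(E_\ell-E_{\ell-1})\|$ is at most the $\ell$-th summand of (6). Summing over $\ell$ and taking the supremum over $u,v$ proves (6). Inserting (4) gives (7), since each product $a_ka_\ell$ with $k<\ell$ arises once from $\partial_wP_k$ and twice from $\partial_wDh_{\ell-1}$. ∎

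The statements of [1] are special cases.

**Corollary 1** ([1, Theorems 1 and 2])**.** *Each component $F_i$ of the LNN (1) satisfies*

$$\Big\|\frac{\partial^2F_i}{\partial x^2}\Big\|\le\gamma^{3/2}\sum_{\ell=1}^{L-1}\beta_\ell\sup|\sigma_\ell''|.$$

*If every $\sigma_\ell$ is $\mathcal C^3$, then for each $j$,*

$$\Big\|\frac{\partial^3F_i}{\partial x^2\partial x_j}\Big\|\le\sum_{\ell=1}^{L-1}\Big[\gamma\beta_\ell\sup|\sigma_\ell''|\Big(\Big\|\frac{\partial^2F_i}{\partial x_j\partial h_\ell}\Big\|+2\Big\|\frac{\partial^2h_{\ell-1}}{\partial x_j\partial x}\Big\|\Big)+\gamma^2\tau_\ell\sup|\sigma_\ell'''|\Big],$$

*and*

$$\Big\|\frac{\partial^2h_\ell}{\partial x_j\partial x}\Big\|\le\gamma\sum_{k=1}^{\ell}\bar a_k,\qquad\Big\|\frac{\partial^2F_i}{\partial x_j\partial h_\ell}\Big\|\le\gamma\sum_{k=\ell+1}^{L-1}\bar a_k .$$

*Proof:* The $i$-th row of $W_L$ has norm at most one, so $F_i$ is itself an LNN, with $P_\ell=\partial F_i/\partial h_\ell$. Apply (4) and (6) to it with $w=e_j$, and use $a_k\le\bar a_k$. ∎

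*Remark 1:* Summing (8) and writing out the weights recovers the Hessian formula of [5, Lemma 1] and [1, Lemma 2]. The four product-rule terms correspond to those in [1, Appendix C]. There, the Jacobians of the other layers are merged with the weights of layer $\ell$, so each type of term needs its own weighted estimate. Keeping $D^2g_\ell$ as one factor makes both the matrix formula and those estimates unnecessary.

*Remark 2:* The matrices $P_\ell$ are needed only because they occur in the statement (6). The explicit bound (7) also has a purely forward proof, in the spirit of [9] and [10]. Differentiating (5) gives, for any 1-Lipschitz $\mathcal C^3$ map $h$,

$$\|D^3(g_\ell\circ h)\|\le\|D^3h\|+3a_\ell\|D^2h\|+t_\ell .$$

Taking $h=G_{0,\ell-1}$, using Theorem 1, summing over $\ell$, and rescaling by (1) yields (7).

## V. Consequences for the Branch-and-Bound Scheme

Let $T$ denote the right side of (7). The constant obtained by combining the third-order and inner bounds of [1] is

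$$\bar T=\gamma^2\Big(\sum_{1\le k<\ell\le L-1}(a_k\bar a_\ell+2\bar a_ka_\ell)+\sum_{\ell=1}^{L-1}t_\ell\Big)\ \ge\ T .$$

The two constants agree when every $U_\ell=I$, but their ratio is unbounded for sandwich layers. For example, take $L\ge3$, $\sigma_\ell=\tanh$, $U_\ell=\operatorname{diag}(1,\kappa)$, and $W_\ell=U_\ell^{-1}$ with $\kappa\ge1$. Then $\beta_\ell=\tau_\ell=1$ and $\bar a_\ell=\kappa a_\ell$. Hence $T$ is independent of $\kappa$, whereas $\bar T$ grows linearly in $\kappa$.

There is a second gain because (7) holds in every direction. Consider a scalar LNN on a rectangle with half-width vector $\rho$. By Taylor's theorem along segments from the midpoint, the quadratic Taylor polynomial has error at most $\frac16T\|\rho\|^3$ on the rectangle. This is the form of remainder used in [9]. It can replace the term $\frac16\bar T\|\rho\|^2\|\rho\|_1$ in the second-order enclosures of [1], which saves a further factor $\sqrt{n_x}$ on a cube.

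## VI. Conclusion

The Hessian and third-order bounds of [1] follow from one estimate for a single layer and two uses of the second-order chain rule. Since the architecture enters only through Lemma 1, the argument applies to any smooth 1-Lipschitz layers whose second and third derivatives can be bounded. The effect of the smaller remainder on verification times remains to be measured.
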